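\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Price of Scale in Proactive Memory Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gate reads $N$ independent memories and either names one or stays silent. Chen and Wang showed that at false-alarm rate $\alpha$ it names a uniformly placed relevant memory with probability at most $\alpha+\sqrt{\alpha(1-\alpha)\chi^2/N}$, where $\chi^2$ bounds the divergence between a relevant and an irrelevant memory. We find the optimal bound for every $N$ and every $\alpha\le\alpha_*=(6-2\sqrt2)/7\approx0.453$. It is $(\alpha+\chi h_N)/N$, where $h_N\sim\sqrt{N(\alpha-\alpha^2/2)}$ is given by a scalar recursion, and it is attained whenever it is at most $1-\alpha$. This is a case of a formula that allows any distribution of the relevant position and a separate divergence for each memory. In the extremal stores each memory is one bit, and the gate stops at the first bit that is set. The constant $\alpha_*$ is sharp: at every larger rate the general formula fails for some store of two memories. Behind these results is a sharp inequality for the upper tail of the maximum of independent variables with individually given means and variances. For arbitrary laws, including those of infinite divergence, and every $\alpha$, we also determine the best hit rate with uniform positions to within $-\ln(1-\alpha)/(2N)$.
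\end{abstract}

\section{Introduction}

A friend who interrupts with a reminder has made two decisions: that something should be said, and what it is. The interruption helps only if both are right. An assistant with a long memory faces the same two decisions, and each new record makes both harder.

Chen and Wang~\cite{cw} proved that no design escapes this effect. Suppose that the relevant memory is at position $j$ with probability $\pi_j$, and that its chi-square divergence from an irrelevant memory is at most $\chi_j^2$. Their every-gate theorem says that at false-alarm rate $\alpha$,
\begin{equation}\label{eq:cw}
\Hit\le\alpha+\sqrt{\alpha(1-\alpha)\textstyle\sum_j\pi_j^2\chi_j^2}.
\end{equation}
The proof bounds the probability of speaking, so it charges only for the first decision. Removing the resulting floor $\alpha$ is elementary (\S\ref{sec:setup}). Finding the true limit is harder, because it means optimising over $N$ different independent laws, which is not a convex problem. We solve this problem under the hypotheses of \eqref{eq:cw}, for false-alarm rates up to $45\%$.

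There are three contributions.
\begin{itemize}
\item \textbf{The optimal bound.} We replace \eqref{eq:cw} by a bound that explicit stores attain (Theorem~\ref{thm:main}). With uniform positions this gives the exact divergence needed for each hit rate between chance and $1-\alpha$, at every store size (Corollary~\ref{cor:uniform}).
\item \textbf{Structure and its range.} An extremal gate never needs to return to a memory that it has passed over. This holds for all parameters if and only if $\alpha\le(6-2\sqrt2)/7$. It yields a sharp moment inequality for maxima (Theorem~\ref{thm:moment}).
\item \textbf{Weaker hypotheses.} One pooled ROC curve determines the best hit rate of any independent store up to an explicit error, with no assumption on divergences (\S\ref{sec:anylaw}). We also find the optimal leading constant when $o(\sqrt N)$ memories are relevant (\S\ref{sec:several}).
\end{itemize}

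\section{Related work}

\paragraph{Detection with localisation.} The model and the bound \eqref{eq:cw} are from~\cite{cw}. That paper also shows that for known laws the best gate thresholds the largest weighted likelihood ratio, a rule familiar in medical imaging~\cite{kg}. We ask how large its hit rate can be when only the divergences are known. Fano-type inequalities~\cite{gun} and the meta-converse of channel coding~\cite{ppv} give upper bounds by treating each position separately, as in \eqref{eq:fano} below. They ignore the fact that independent memories sometimes look relevant at the same time.

\paragraph{Moment bounds for maxima.} Gumbel~\cite{gumbel} and Hartley and David~\cite{hd} found the largest expected maximum of i.i.d.\ variables with given mean and variance. Bertsimas, Natarajan and Teo~\cite{bnt} allow individual means and variances but optimise over all dependence structures. The closest result is by Viakhirev, Borodin and Mkrtchian~\cite{vbm}: for $N$ independent centred variables of total variance $V$, the sharp bound on the expected maximum is $\sqrt{V(N-1)/(2N)}$. Our problem keeps independence, constrains each mean and each variance separately, and fixes the probability of the tail. We know of no earlier solution to it.

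\paragraph{Sums.} The probability of speaking is governed by a sum of likelihood ratios. For identical laws its moment problem is a continuous form of maximising the sum of squared degrees of a hypergraph, which Lebedev~\cite{leb} recently solved for fixed rank and large order. We do not use that result.

\paragraph{Tools.} The scans in our proof are versions of the hierarchical allocations of auction theory~\cite{border}. The map $T$ in Corollary~\ref{cor:uniform} is Scarf's one-variable bound~\cite{scarf}, and Proposition~\ref{prop:roc} is a Poisson approximation in the manner of Le Cam~\cite{lecam}. The main new step is the proof that an optimal scan visits no memory twice (Lemmas~\ref{lem:return} and~\ref{lem:simple}).

\section{Recall as testing with localisation}
\label{sec:setup}

On a null store the memories $Z_1,\dots,Z_N$ are independent, and $Z_j$ has law $Q_j$ on an arbitrary measurable space. A positive store is obtained by drawing $J$ from $\pi$ and replacing $Q_J$ by $P_J$. A gate consists of measurable functions $\phi_j\ge0$ of the store with $\sum_j\phi_j\le1$, where $\phi_j$ is the probability of naming position $j$. Its false-alarm rate is $\alpha=\E_0\sum_j\phi_j$, with $\E_0$ the null expectation. Its hit rate $\Hit$ is the probability of naming $J$ on a positive store. Throughout,
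\[
0<\alpha<1,\qquad \beta=1-\alpha,\qquad \lambda=-\ln\beta .
\]
Speaking more often cannot lower the hit rate, so our bounds on $\Hit$ also cover false-alarm rates below $\alpha$.

\paragraph{An elementary bound.} Except in \S\ref{sec:anylaw}, we assume that $L_j=dP_j/dQ_j$ exists and that $\chi^2(P_j\|Q_j)=\mathrm{Var}_0L_j(Z_j)\le\chi_j^2<\infty$. Put $a_j=\E_0\phi_j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fano}
\Hit=\sum_j\pi_j\E_0[\phi_jL_j(Z_j)]\le\sum_j\pi_j\Big(a_j+\chi_j\sqrt{a_j(1-a_j)}\Big),\qquad\sum_ja_j=\alpha .
\end{equation}
When all $\pi_j\chi_j$ are positive, equality requires each $\phi_j$ to be the indicator of an event determined by $Z_j$. Two independent events of positive probability cannot be disjoint, so the inequality is strict for every gate that uses two positions.

\paragraph{First-flag stores.} Choose $a_1,\dots,a_N\ge0$ with sum $\alpha$, and write $A_i=a_1+\dots+a_i$, with $A_0=0$. Let memory $i$ be a single bit, called its flag. The flag is set with probability $p_i$ if the memory is irrelevant and $r_i$ if it is relevant, where
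\begin{equation}\label{eq:flag}
p_i=\frac{a_i}{1-A_{i-1}},\qquad r_i=p_i+\chi_i\sqrt{p_i(1-p_i)} .
\end{equation}
We have $r_i\le1$ exactly when $\chi_i^2a_i\le1-A_i$, and the divergence is then at most $\chi_i^2$. The gate that names the first set flag has false-alarm rate $\alpha$ and hit rate
\begin{equation}\label{eq:flaghit}
\sum_i\pi_i(1-A_{i-1})r_i=\sum_i\pi_i\Big(a_i+\chi_i\sqrt{a_i(1-A_i)}\Big).
\end{equation}
The same construction works with the positions in any order.

\section{Theory: the exact price}

For $\mu\in\mathbb R^N$ and $\sigma\in[0,\infty)^N$ define
\begin{equation}\label{eq:H}
H_\alpha(\mu,\sigma)=\max\ \sum_{i=1}^N\Big(\mu_{j_i}a_i+\sigma_{j_i}\sqrt{a_i(1-A_i)}\Big).
\end{equation}
The maximum is over orderings $j_1,\dots,j_N$ of the positions and over $a_i\ge0$ with sum $\alpha$. For each ordering the objective is concave. Let
\[
\alpha_*=\frac{6-2\sqrt2}{7}=0.4530\ldots
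\]
Proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Optimal bound for every gate]\label{thm:main}
Let $H=H_\alpha\big((\pi_j),(\pi_j\chi_j)\big)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $\alpha\le\alpha_*$, every gate with false-alarm rate $\alpha$ has $\Hit\le H$. Moreover, $H$ is at most the right side of \eqref{eq:cw} whenever that side is at most $1$.
\item If a maximiser in \eqref{eq:H} satisfies $\chi_{j_i}^2a_i\le1-A_i$ for all $i$, then a first-flag store has $\Hit=H$. This condition holds in particular if every $\chi_j^2\le\beta/\alpha$.
\item For every $\alpha\in(\alpha_*,1)$ there are $\pi$, $\chi_1,\chi_2$, a store with $N=2$ and a gate with false-alarm rate $\alpha$ for which $\Hit>H$.
\end{enumerate}
\end{theorem}

Independence thus changes the factor $1-a_i$ of \eqref{eq:fano} into $1-A_i$: each memory pays for the false alarms of the memories ahead of it as well as its own. Part (i) rests on an inequality that does not mention likelihoods.

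\begin{theorem}[Maxima with given means and variances]\label{thm:moment}
Let $X_1,\dots,X_N$ be independent with $\E X_j=\mu_j$ and $\mathrm{Var}X_j\le\sigma_j^2$, and let $\alpha\le\alpha_*$. If $\phi_j\ge0$ are random variables with $\sum_j\phi_j\le1$ and $\E\sum_j\phi_j=\alpha$, then
\[
\E\sum_j\phi_jX_j\le H_\alpha(\mu,\sigma).
\]
In particular, $\E[\mathbf 1_E\max_jX_j]\le H_\alpha(\mu,\sigma)$ for every event $E$ of probability $\alpha$. For all $\mu$ and $\sigma$, both bounds are attained by variables that take at most two values each.
\end{theorem}

The proof has three steps. First, it suffices to consider gates that scan the memories with falling thresholds, possibly visiting each many times. Second, the tail of an optimal scan is optimal for another choice of $\mu$ and $\sigma$, so by induction only a scan with one return visit has to be excluded. Third, a critical point of such a scan is never a local maximum when $\alpha\le\alpha_*$. The induction needs general means and variances even if one cares only about uniform positions.

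\subsection{Uniform positions}

Let $T(k)=\frac12(k+\sqrt{k^2+1})$, let $T^N$ be its $N$-th iterate, and put
\[
h_N=\min_{k\in\mathbb R}\big\{T^N(k)-\beta k\big\}.
\]

\begin{corollary}[Exact capacity]\label{cor:uniform}
Let $\pi_j=1/N$ and $\chi_j=\chi$ for all $j$, and let $\alpha\le\alpha_*$. Every gate with false-alarm rate $\alpha$ satisfies
\begin{equation}\label{eq:uniform}
\Hit\le\frac{\alpha+\chi h_N}{N},
\end{equation}
and the bound is attained whenever it is at most $1-\alpha$. Hence a hit rate $h\in[\alpha/N,1-\alpha]$ is achievable on some store if and only if $\chi\ge(Nh-\alpha)/h_N$. Furthermore,
\begin{equation}\label{eq:hN}
N\Big(\alpha-\frac{\alpha^2}2\Big)-\frac{\alpha^2}{2\beta}\ \le\ h_N^2\ \le\ N\Big(\alpha-\frac{\alpha^2}2\Big)-\frac{\alpha^2}{2}.
\end{equation}
\end{corollary}

For fixed $\chi>0$ the largest hit rate is therefore asymptotic to $\chi\sqrt{(\alpha-\alpha^2/2)/N}$. By comparison, \eqref{eq:cw} tends to $\alpha$, while \eqref{eq:fano} gives the right order with the larger constant $\chi\sqrt\alpha$. Setting $\alpha=1$ formally in the upper estimate of \eqref{eq:hN} gives the constant of~\cite{vbm}.

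Although the problem is symmetric, one cannot assume identical laws. For identical laws, the argument of~\cite{gumbel,hd} applied to the weight $(1-u)^{N-1}\mathbf 1\{u\le1-\beta^{1/N}\}$ gives
\[
\Hit\le\frac\alpha N+\chi\sqrt{\frac{1-\beta^{2-1/N}}{2N-1}-\frac{\alpha^2}{N^2}} .
\]
At $N=2$ and $\alpha=0.4$ the coefficient of $\chi$ is $0.3720\ldots$, whereas a first-flag store with $a_1=0.18$ has coefficient $0.3737\ldots$.

\subsection{A formula for every store}
\label{sec:anylaw}

Now let $P_j$ and $Q_j$ be arbitrary, and let $\Hit^*$ be the best hit rate at false-alarm rate $\alpha$. Define the pooled ROC curve
\[
\mathcal R(t)=\sup\Big\{\sum_j\pi_j\int\psi_j\,dP_j:\ 0\le\psi_j\le1,\ \sum_j\int\psi_j\,dQ_j\le t\Big\},\qquad t\ge0 .
\]
It is the best chance of flagging the relevant memory when memories are tested separately and $t$ false flags are allowed on average. The measure $d\mathcal R$ includes an atom $\mathcal R(0)$ at $0$.

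\begin{proposition}[Pooling]\label{prop:roc}
For every $\alpha\in(0,1)$,
\[
0\ \le\ \Hit^*-\int_{[0,\lambda]}e^{-t}\,d\mathcal R(t)\ \le\ \frac\lambda2\max_j\pi_j .
\]
\end{proposition}

\begin{corollary}[Every divergence]\label{cor:f}
Let $\pi$ be uniform, let $D_f$ be an $f$-divergence, and let $D\ge0$. The supremum of $\Hit^*$ over stores with $D_f(P_j\|Q_j)\le D$ for all $j$ lies in $[\Psi,\Psi+\lambda/(2N)]$, where
\[
\Psi=\sup\Big\{\int_{[0,\lambda/N]}e^{-Nu}\,dP(u):\ P\text{ a law on }[0,1],\ D_f(P\|\mathrm{Unif}[0,1])\le D\Big\}.
\]
\end{corollary}

This is a convex problem in a single law. It covers Kullback--Leibler and Hellinger budgets. It also covers, up to the stated error, the uniform chi-square cases that Corollary~\ref{cor:uniform} leaves open.

\subsection{Several relevant memories}
\label{sec:several}

Suppose that the positions in a uniformly random set of size $m$ have laws $P_j$, that the memories are independent given this set, and that naming any position in the set is a hit.

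\begin{corollary}\label{cor:several}
Let $N\ge2$, $\chi_j=\chi$ and $\alpha\le\alpha_*$. Every gate with false-alarm rate $\alpha$ satisfies
\[
\Hit\le m\,\frac{\alpha+\chi h_N}{N}+m\sqrt{\frac{\alpha(1+\chi^2)}{N}\Big(e^{(m-1)^2\chi^2/(N-1)}-1\Big)} .
\]
For fixed $\alpha$ and $\chi>0$, and $m=o(\sqrt N)$, the supremum of $\Hit$ over stores and gates is asymptotic to $m\chi\sqrt{(\alpha-\alpha^2/2)/N}$.
\end{corollary}

\section{Numerical comparison}

Table~\ref{tab:numbers} evaluates the bounds for scores with laws $\mathcal N(0,1)$ and $\mathcal N(d,1)$, for which $\chi^2=e^{d^2}-1$. Each value of \eqref{eq:uniform} in the table is attained by a first-flag store with the same divergence. No bound that uses only $\chi^2$ can therefore come closer to the binormal hit rate.

\begin{table}[h]
\centering\small
\caption{Hit rates at $\alpha=0.05$ with uniform positions. The first and last rows are from~\cite{cw}. The middle row is determined to the digits shown by \eqref{eq:hN}.}
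\label{tab:numbers}
\begin{tabular}{lcccccccc}
\toprule
&\multicolumn{4}{c}{$d=1$}&\multicolumn{4}{c}{$d=2$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-9}
$N$&8&64&512&2048&8&64&512&2048\\
\midrule
earlier bound \eqref{eq:cw}&.151&.086&.063&.056&.614&.249&.121&.085\\
optimal bound \eqref{eq:uniform}&.108&.037&.013&.006&.577&.203&.072&.036\\
best gate, binormal scores&.067&.015&.003&.001&.308&.122&.042&.020\\
\bottomrule
\end{tabular}
\end{table}

\section{Design implications}

\begin{enumerate}[leftmargin=1.6em]
\item \textbf{No level of recall is free.} With uniform positions, keeping any fixed hit rate $h>0$ requires $\chi^2\ge(1+o(1))Nh^2/(\alpha-\alpha^2/2)$, even if $h$ is below the false-alarm rate.
\item \textbf{Measure the pooled ROC curve.} For a particular scorer and uniform positions, the part of this curve with at most $\lambda$ false flags per store determines the best hit rate to within $\lambda/(2N)$, however much the memories differ.
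\end{enumerate}

\section{Limitations}

The results assume independent memories and concern hits. We do not improve the bound of~\cite{cw} on the probability of speaking. If the condition in Theorem~\ref{thm:main}(ii) fails, $H$ need not be attained; in the setting of Corollary~\ref{cor:uniform} this can happen only when $H>1-\alpha$. The threshold $\alpha_*$ is sharp for general parameters, but \eqref{eq:uniform} may hold on a longer range. We report no experiments.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Reduction to scans}

A \emph{scan} is a finite list of steps $(j_1,q_1),\dots,(j_n,q_n)$. Each label $j_b$ is a position, and $q_b\in[0,1]$. The scan acts on independent uniform variables $U_j$, one for each position. Let $S_b$ be the product of the $q$'s of the earlier steps with label $j_b$. Step $b$ \emph{fires} if $U_{j_b}\in(S_bq_b,S_b]$. The scan names the label of the first step that fires, so it is silent with probability $q_1\cdots q_n$.

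Let $g_j=\Prob(\text{the scan names }j\mid U_j)$. On the interval of a step with label $j$, this equals the product of the $q$'s of the earlier steps with other labels. Outside these intervals it is $0$. Write $a_j$ and $\delta_j$ for the mean and standard deviation of $g_j$, and define the \emph{value} of the scan as
\[
V=\sum_j(\mu_ja_j+\sigma_j\delta_j).
\]
The value is continuous in the $q$'s. It is unchanged by deleting a step with $q_b=1$, or by merging adjacent steps with the same label and multiplying their $q$'s.

A scan is \emph{reduced} if every $q_b\in(0,1)$ and adjacent labels differ. It is \emph{simple} if no label is repeated. For a label that occurs only at step $b$,
\begin{equation}\label{eq:single}
a_{j_b}=q_1\cdots q_{b-1}(1-q_b),\qquad \delta_{j_b}^2=a_{j_b}\,q_1\cdots q_b .
\end{equation}
Hence $H_\alpha(\mu,\sigma)$ is the largest value of a simple scan with product $q_1\cdots q_n=\beta$.

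\begin{lemma}\label{lem:scan}
Let $X_j$ and $\phi_j$ be as in Theorem~\ref{thm:moment}, with any $\alpha\in(0,1)$. Then $\E\sum_j\phi_jX_j$ is at most the supremum of $V$ over scans with product $\beta$.
\end{lemma}

\begin{proof}
Replace $X_j$ by its conditional expectation given a finite partition of its range. This preserves means and independence, does not increase variances, and changes $X_j$ by arbitrarily little in $L^1$. We may therefore assume that each $X_j$ takes finitely many values. With $M=\max_jX_j$, every real $k$ satisfies
\[
\E\sum_j\phi_jX_j\le k\alpha+\E(M-k)_+ .
\]
The right side depends only on the laws, so we may realise $X_j$ as a nondecreasing step function of $U_j$.

List the atoms of all the variables in decreasing order of value, breaking ties arbitrarily. Form the scan with one step per atom, which fires when that atom occurs. This scan almost surely names a position attaining $M$. Cut it after the first step $b$ with $q_1\cdots q_b\le\beta$, and raise $q_b$ so that the product equals $\beta$. Let $k$ be the value of the atom at step $b$.

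The new scan speaks with probability $\alpha$. When it speaks, it names a position attaining $M$, and $M\ge k$. When it is silent, $M\le k$. Thus
\[
k\alpha+\E(M-k)_+=\E[M;\text{ the scan speaks}]=\sum_j\E[g_jX_j]\le V,
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Return visits are not optimal}

Put $\beta_*=1-\alpha_*=(1+2\sqrt2)/7>\frac12$ and
\[
\Gamma(t)=4t-\frac{(1+t)^2}{2t}=\frac{7t^2-2t-1}{2t}.
\]
Then $\Gamma(\beta_*)=0$, and $\Gamma'(t)=\frac72+\frac1{2t^2}\ge4$ on $(0,1]$.

\begin{lemma}[One return]\label{lem:return}
Consider a reduced scan with labels $0,1,\dots,r,0$, where $r\ge1$, and with product $\beta\ge\beta_*$. If all $\sigma_j>0$, it is not a local maximum of $V$ among scans with these labels and this product.
\end{lemma}

\begin{proof}
\emph{A two-parameter family.} Let $x$ be the first $q$, let $\tau$ be the product of the $q$'s of the $r$ middle steps, and put $u=1-\tau$. The last $q$ is $\beta/(x\tau)$, so
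\[
\beta<w:=\beta/x<\tau<1 .
\]
For $1\le i\le r$ write $a_i=xu\rho_i$, where $\rho_i>0$ and $\sum_i\rho_i=1$. Put $\theta_i=\rho_1+\dots+\rho_i$ and $\theta_0=0$. We hold the $\rho_i$ fixed and vary $x$ and $u$ in a small open set. The middle $q$'s are then $(1-\theta_iu)/(1-\theta_{i-1}u)$. By \eqref{eq:single}, the middle labels contribute $xu\,z(u)$ to $V$, where
\[
z(u)=\sum_{i=1}^r\Big(\mu_i\rho_i+\sigma_i\sqrt{\rho_i}\,\sqrt{1/u-\theta_i}\Big).
\]
The function $f(u)=\sqrt{1/u-\theta}$ has $f'<0$ and
\begin{equation}\label{eq:f}
f''=-\frac{f'}{u}\Big(2-\frac1{2(1-\theta u)}\Big).
\end{equation}
Since $1-\theta_iu\ge\tau$, it follows that
\begin{equation}\label{eq:z}
z''\ge-\frac{\nu z'}u,\qquad\text{where }\nu=2-\frac1{2\tau}>0 .
\end{equation}

The variable $g_0$ takes the values $1,\tau,0$ with probabilities $1-x$, $x-\beta/\tau$, $\beta/\tau$. Let $a$ be its mean and $v>0$ its variance, and put $c=1-a$. Direct computation gives
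\begin{equation}\label{eq:v}
c=\beta+xu,\qquad v=\beta-c^2+cu .
\end{equation}
From $g_0^2\ge\tau g_0$ and $\tau>\frac12$ we also get
\begin{equation}\label{eq:a}
v+a^2\ge\tau a,\qquad a\le1-\beta/\tau<2(\tau-\beta).
\end{equation}
We use $(c,u)$ as coordinates, so that
\[
V=\mu_0(1-c)+\sigma_0\sqrt{\beta-c^2+cu}+(c-\beta)z(u).
\]

\emph{The Hessian.} Suppose that the scan is a local maximum. Put $\eta=\sigma_0/(2\sqrt v)>0$ and $y=2c-u=1+\tau-2a$. Since $a\le1-\beta<\frac12$, we have $y>0$. The equation $\partial_uV=0$ gives $z'=-\eta c/(c-\beta)$. The gradient of $v$ is $(-y,c)$, and $\beta/(c-\beta)=w/u$. Using \eqref{eq:z} in the $(u,u)$ entry, we obtain
\[
\frac1\eta\nabla^2V\ \succeq\ K:=
\begin{pmatrix}-2&-w/u\\-w/u&\nu c/u\end{pmatrix}
-\frac1{2v}\begin{pmatrix}y^2&-yc\\-yc&c^2\end{pmatrix}.
\]
Expanding the determinant gives
\[
-2v\det K=\frac cu\,B+\frac{2vw^2}{u^2},\qquad B=\nu(y^2+4v)-2wy-2cu .
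\]
By \eqref{eq:a}, $y^2+4v\ge(1+\tau)^2-4a$. Since $w<\tau$ and $y>0$,
\[
2wy+2cu\le2\tau y+2cu=2+2\tau^2-2a(1+\tau).
\]
Therefore
\[
B\ \ge\ \Gamma(\tau)-a\Big(6-2\tau-\frac2\tau\Big)\ \ge\ \Gamma(\tau)-2a\ \ge\ \Gamma(\beta)+4(\tau-\beta)-2a\ >\ 0,
\]
by \eqref{eq:a} and $\Gamma(\beta)\ge0$. So $\det K<0$. Then $K$, and with it $\nabla^2V$, has a positive eigenvalue, which is impossible at a local maximum.
\end{proof}

\begin{lemma}[No returns]\label{lem:simple}
Let $\mu$ be arbitrary and all $\sigma_j>0$. Suppose that a reduced scan has product at least $\beta_*$ and maximises $V$ among scans with the same list of labels and the same product. Then it is simple.
\end{lemma}

\begin{proof}
We use induction on the length $n$, for all parameters at once. The case $n\le2$ is clear. For $n\ge3$, call steps $2,\dots,n$ the tail, and use primes for its quantities as a scan in its own right.

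For $j\ne j_1$ we have $a_j=q_1a_j'$ and $\delta_j=q_1\delta_j'$. For $j=j_1$, the law of $g_j$ is a mixture of the constant $1$, with weight $1-q_1$, and the law of $g'_j$. Hence
\[
a_j=1-q_1+q_1a_j',\qquad
\delta_j=\Big\|\Big(\sqrt{q_1}\,\delta_j',\ \sqrt{q_1(1-q_1)}\,(1-a_j')\Big)\Big\|_2 .
\]
Keep $q_1$ fixed and vary the tail. The norm is at least the inner product with the unit vector in the direction of the current vector, which is nonzero. It follows that
\[
V\ge\text{constant}+\sum_j(\mu_j'a_j'+\sigma_j'\delta_j')
\]
for suitable fixed $\mu'$ and $\sigma'$, with equality at the current scan.

For $j\ne j_1$, $\sigma'_j=q_1\sigma_j>0$. If $j_1$ occurs in the tail, then $g'_{j_1}$ takes both zero and positive values with positive probability. The current $\delta'_{j_1}$ is then positive, and so is $\sigma'_{j_1}$. If $j_1$ does not occur in the tail, then $\delta'_{j_1}$ vanishes identically and we may take $\sigma'_{j_1}=1$.

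The tail therefore maximises its value for the parameters $\mu',\sigma'$, given its labels and its product. It is reduced and its product exceeds $\beta_*$, so it is simple by induction.

Suppose that $j_1$ occurs in the tail, at step $b$. Then $b\ge3$. Fix all the steps after $b$. Their labels occur only once in the scan, so by \eqref{eq:single} their contributions depend on the first $b$ steps only through $q_1\cdots q_b$. The first $b$ steps thus form a scan that maximises $V$ for its own product, which is at least $\beta_*$. This contradicts Lemma~\ref{lem:return}.
\end{proof}

\subsection{The optimal bound}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Since $H_\alpha$ is continuous in $\sigma$, we may assume for the upper bound that all $\sigma_j>0$. Fix a list of labels. The set of $q\in[0,1]^n$ with product $\beta$ is compact, so $V$ has a maximiser there, and all its coordinates are positive. Delete the steps with $q_b=1$ and merge adjacent steps with equal labels. The result is reduced. It is also a maximiser for its own list, because every scan on the shorter list can be padded to one on the original list. By Lemma~\ref{lem:simple} it is simple, so its value is at most $H_\alpha(\mu,\sigma)$. Lemma~\ref{lem:scan} now gives the first inequality. For the second, let $\phi_j$ indicate that $E$ occurs and that $j$ is the first position attaining the maximum.

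For equality, take an optimal simple scan. Set $X_j=\mu_j+\sigma_j(g_j-a_j)/\delta_j$, or $X_j=\mu_j$ if $\delta_j=0$. These variables are independent and take at most two values. If $\phi_j$ indicates that the scan names $j$, then $\E\sum_j\phi_jX_j=H_\alpha(\mu,\sigma)$. The event that the scan speaks then attains the second bound as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Theorem~\ref{thm:moment} to $X_j=\pi_jL_j(Z_j)$ under the null law.

For the comparison, put $s^2=\sum_j\pi_j^2\chi_j^2$. The right side of \eqref{eq:cw} is at most $1$ exactly when $s\le\sqrt{\beta/\alpha}$. For any admissible $(a_i)$,
\begin{equation}\label{eq:sum}
\sum_ia_i(1-A_i)=\alpha-\frac{\alpha^2}2-\frac12\sum_ia_i^2 .
\end{equation}
Take a maximiser in \eqref{eq:H} and let $\bar a=\max_ia_i$. The right side of \eqref{eq:sum} is at most $\alpha\beta+\alpha(\alpha-\bar a)$. By Cauchy--Schwarz and the concavity of the square root,
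\[
H\le\bar a+s\sqrt{\alpha\beta+\alpha(\alpha-\bar a)}\le\bar a+s\sqrt{\alpha\beta}+\tfrac12(\alpha-\bar a)\le\alpha+s\sqrt{\alpha\beta}.
\]

(ii) This follows from \eqref{eq:flag} and \eqref{eq:flaghit}. The sufficient condition uses $a_i\le\alpha$ and $1-A_i\ge\beta$.

(iii) Let $\beta<\beta_*$. We first find parameters for which a scan with labels $0,1,0$ beats every simple scan. Take $\mu_1=0$ and $\sigma_1=1$, and use the mean $a$ and variance $v$ of $g_0$ as coordinates. The identities \eqref{eq:v} hold for every $\beta$ and give
\[
V=\mu_0a+\sigma_0\sqrt v+G(a,v),\qquad
G=(\alpha-a)f(u),\qquad u=1-a+\frac{v-\beta}{1-a},
\]
where $f(u)=\sqrt{1/u-1}$. With $x=(\alpha-a)/u$, the conditions $x<1$ and $x\tau>\beta$ are equivalent to $v>\beta a$ and $v<a(1-a)$. Thus the reduced scans correspond to the interior of the convex set
\[
\mathcal D=\{(a,v):0\le a\le\alpha,\ \beta a\le v\le a(1-a)\}.
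\]
The simple scans form its two boundary curves. On $v=\beta a$ we have $G=\sqrt{(\alpha-a)(\beta+a)}$, and on $v=a(1-a)$ we have $G=\sqrt{\beta(\alpha-a)}$. For $\sigma_0>0$, $V$ is therefore concave in $a$ along each curve.

The function $G$ is smooth near the origin, where $u=\alpha$, $u_a=-1-\beta$, $u_{aa}=-2\beta$ and $u_v=1$. By \eqref{eq:f},
\[
G_v(0,0)=\alpha f'(\alpha)<0,\qquad G_{aa}(0,0)=-f'(\alpha)\,\Gamma(\beta)<0 .
\]
For small $\varepsilon>0$ the point $\xi=(\varepsilon,v_\varepsilon)$, with $v_\varepsilon=(1+\beta)\varepsilon/2$, is interior to $\mathcal D$. Choose
\[
\mu_0=-G_a(\xi),\qquad\sigma_0=-2\sqrt{v_\varepsilon}\,G_v(\xi).
\]
Then $\xi$ is a critical point of $V$, and $\sigma_0$ is positive and of order $\sqrt\varepsilon$.

Along either boundary curve $v=v(a)$, the derivative of $V$ at $a=\varepsilon/\beta$ converges as $\varepsilon\to0$ to
\[
v'(0)\,G_v(0,0)\Big(1-\sqrt{\frac{\beta(1+\beta)}{2v'(0)}}\Big).
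\]
This is negative, because $v'(0)\in\{\beta,1\}$. By concavity, for small $\varepsilon$ a best simple scan lies in the convex set $\mathcal D_\varepsilon=\mathcal D\cap\{a\le\varepsilon/\beta\}$.

On $\mathcal D_\varepsilon$ without the origin, $V_{aa}$ is bounded above by a negative constant and $V_{av}$ is bounded. Also $V_{vv}=G_{vv}-\sigma_0/(4v^{3/2})$ tends to $-\infty$ uniformly as $\varepsilon\to0$, since $v\le\varepsilon/\beta$. The Hessian is thus negative definite there for small $\varepsilon$. By continuity at the origin, $\xi$ is the unique maximiser on $\mathcal D_\varepsilon$. Hence $V(\xi)>H_\alpha(\mu,\sigma)$.

It remains to turn this scan into a store. Adding a constant $C$ to both means adds $C\alpha$ to the value of every scan. Dividing all four parameters by the new sum of the means also preserves the strict inequality. For large $C$ we obtain a probability vector $\pi=\mu$ with $\chi_j=\sigma_j/\pi_j$ as small as we wish. Let $Q_j$ be uniform, and let $P_j$ have density $1+\chi_j(g_j-a_j)/\delta_j$, which is then positive. Its divergence is $\chi_j^2$, and the scan is a gate with $\Hit=V>H$.
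\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
We first show that $h_N=\max\sum_i\sqrt{a_i(1-A_i)}$. Elementary calculus gives
\[
T(k)=\max_{0\le q\le1}\big\{\sqrt{q(1-q)}+qk\big\},
\]
with the maximum at $q/(1-q)=4T(k)^2$. By iteration, $T^N(k)$ is the maximum of $\sum_j\delta_j+k\prod_bq_b$ over all simple scans with $N$ steps. Numbering the steps from the end, the maximiser has
\[
q_n=\frac{x_n^2}{1+x_n^2},\qquad x_n=2T^n(k)>0,\qquad x_{n+1}=x_n+\frac1{x_{n+1}} .
\]
The product $\prod_nq_n$ is continuous in $k$, and tends to $0$ as $k\to-\infty$ and to $1$ as $k\to\infty$. Choose $k$ for which it equals $\beta$. Every simple scan with product $\beta$ has $\sum_j\delta_j\le T^N(k')-\beta k'$ for all $k'$, and the chosen scan attains equality at $k'=k$. This proves the formula for $h_N$, and \eqref{eq:uniform} follows from Theorem~\ref{thm:main}(i).

For this scan, the condition of Theorem~\ref{thm:main}(ii) is $\chi\le x_n$ for all $n$. As $x_n$ increases, this means $\chi\le x_1$. Since $x_{n+1}\le x_n+1/x_n=x_n/q_n$, the label at step $n$ has
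\[
\delta_n=\frac{\prod_{i\ge n}q_i}{x_n}=\frac{\beta}{x_n\prod_{i<n}q_i}\ge\frac\beta{x_1}.
\]
Hence $h_N\ge N\beta/x_1$. If the bound in \eqref{eq:uniform} is at most $\beta$, then $\chi\le x_1$, so the bound is attained. Applying this with $(Nh-\alpha)/h_N$ in place of $\chi$ gives the criterion for hit rate $h$.

The upper estimate in \eqref{eq:hN} follows from Cauchy--Schwarz, \eqref{eq:sum} and $\sum_ia_i^2\ge\alpha^2/N$. For the lower estimate, choose the $a_i$ so that all the terms $a_i(1-A_i)$ have a common value $v$. To do so, set $b_N=\beta$ and $b_{i-1}=b_i+v/b_i$, choose $v$ by continuity so that $b_0=1$, and put $A_i=1-b_i$. Then $Nv\le\alpha$, so $a_i\le v/\beta\le\alpha/(N\beta)$ and $\sum_ia_i^2\le\alpha^2/(N\beta)$. Now $h_N^2\ge N\cdot Nv$, and \eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Extensions}

\begin{proof}[Proof of Proposition~\ref{prop:roc}]
Let $L_j$ be the density of the part of $P_j$ that is absolutely continuous with respect to $Q_j$. Under the null law put $X_j=\pi_jL_j(Z_j)$, $M=\max_jX_j$, $t_j(x)=\Prob(X_j>x)$ and $n(x)=\sum_jt_j(x)$. The singular parts have total weight $\omega=1-\sum_j\E X_j$. They lie on null sets, so a gate or a family of tests collects all of $\omega$ at no cost. On the remainder the best rule takes the largest values of $M$, or of the separate $X_j$, by the Neyman--Pearson lemma. Thus
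\[
\Hit^*=\omega+\int_0^\infty\min\{\alpha,\Prob(M>x)\}\,dx,\qquad
\mathcal R(t)=\omega+\int_0^\infty\min\{t,n(x)\}\,dx .
\]
By Fubini's theorem,
\[
\int_{[0,\lambda]}e^{-t}\,d\mathcal R(t)=\omega+\int_0^\infty\min\{\alpha,1-e^{-n(x)}\}\,dx .
\]
The lower bound follows from $\prod_j(1-t_j)\le e^{-n}$.

For the upper bound, take $k\ge0$ with $\Prob(M>k)\le\alpha\le\Prob(M\ge k)$. Choose $p_j\in[\Prob(X_j>k),\Prob(X_j\ge k)]$ with $\prod_j(1-p_j)=\beta$, so that $\sum_jp_j\le\lambda$. Put $u_j(x)=\min\{p_j,t_j(x)\}$. This equals $p_j$ for $x<k$ and $t_j(x)$ for $x\ge k$. Hence
\[
\min\{\alpha,\Prob(M>x)\}=1-\prod_j(1-u_j),\qquad
\min\{\alpha,1-e^{-n(x)}\}\ge1-\prod_je^{-u_j}.
\]
The difference of the two minima is at most $\sum_j(e^{-u_j}-1+u_j)\le\frac12\sum_jp_jt_j(x)$. Its integral is at most $\frac12\sum_jp_j\pi_j\le\frac\lambda2\max_j\pi_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:f}]
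Let $\bar P$ and $\bar Q$ be the laws of $(J,Z)$, where $J$ is uniform and $Z$ has law $P_J$ or $Q_J$. Their divergence is the average of the $D_f(P_j\|Q_j)$. We have $\mathcal R(t)=R(t/N)$, where $R$ is the optimal ROC curve of $\bar P$ against $\bar Q$, extended by $1$ beyond $1$. The randomised p-value of the likelihood ratio is uniform under $\bar Q$ and has distribution function $R$ under $\bar P$. By data processing, $dR$ is admissible in the definition of $\Psi$, and Proposition~\ref{prop:roc} gives the upper bound.

Conversely, take an admissible $P$, and let every $P_j=P$ and every $Q_j$ be uniform. Then $R(u)\ge P([0,u])$. The function $e^{-Nu}\mathbf 1\{u\le\lambda/N\}$ is nonincreasing, so its integral against $dR$ is at least its integral against $P$. Proposition~\ref{prop:roc} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:several}]
Let $\Lambda_j$ be the average of $\prod_{i\in I}L_i(Z_i)$ over sets $I$ of size $m-1$ that omit $j$. Then
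\[
\Hit=\frac mN\sum_j\E_0[\phi_jL_j\Lambda_j].
\]
Under the null law, $\Lambda_j$ has mean $1$ and is independent of $L_j$. For two independent uniform choices $I,I'$,
\[
\E_0\Lambda_j^2\le\E(1+\chi^2)^{|I\cap I'|}\le\Big(1+\chi^2\frac{m-1}{N-1}\Big)^{m-1}\le e^{(m-1)^2\chi^2/(N-1)}.
\]
The middle step follows by expanding over subsets of $I$, since a given set of size $l$ lies in $I'$ with probability at most $((m-1)/(N-1))^l$. Write $\Lambda_j=1+(\Lambda_j-1)$. Corollary~\ref{cor:uniform} bounds the contribution of the first term. For the second,
\[
\E_0[\phi_jL_j(\Lambda_j-1)]\le\sqrt{a_j(1+\chi^2)\mathrm{Var}_0\Lambda_j},\qquad\sum_j\sqrt{a_j}\le\sqrt{N\alpha}.
\]
This proves the inequality. If $m=o(\sqrt N)$, its second term is $o(m/\sqrt N)$.

For the matching lower bound, use the first-flag store with the $a_i$ from the lower estimate in \eqref{eq:hN}. It has $\max_ir_i=O(N^{-1/2})$, so it is a valid store for large $N$. Given that $j$ is relevant, the other $m-1$ relevant memories multiply the probability of reaching $j$ by at least $(1-\max_ir_i)^{m-1}=1-o(1)$. The hit rate is therefore at least $(1-o(1))\,m\chi\sqrt{(\alpha-\alpha^2/2)/N}$.
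\end{proof}

\end{document}
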